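# Can Conditioning Block in a Snapshot? Hidden Independences and Completeness with Few Self-Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

When every variable of a stationary Gaussian VAR(1) has a self-loop, conditional independence (CI) in one time slice is generically given by collider separation. Under that rule, conditioning can create dependence but never remove it. We ask whether this is a property of snapshots or of self-loops. First, we show that without self-loops conditioning can remove a dependence for *every* parameter value. This happens even in an aperiodic six-vertex graph whose space-time DAG implies no snapshot independence at all. Second, we characterize the snapshot independences that hold for all parameters, on every graph and at every lag order. They are exactly those that become marginal independences after a suitable linear change of variables not involving the noise variances. Third, we prove that space-time separation is strongly complete whenever each conditioned vertex on a cycle has one ancestor with a self-loop. In particular, one self-loop per source component makes collider separation strongly complete, at any lag order.

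**Keywords:** Summary graphs, Cross section data, Self-loops, Equitreks, Faithfulness, Vector autoregression

## 1. Introduction

Many dynamical systems can be measured only once. The data are then snapshots of a process, and their conditional independences reflect common causes in an unobserved past. Niemiro and Rajkowski (2023) introduced *c-separation* to read such independences from a summary graph. Drazkowski (2026) proved that it is strongly complete for Gaussian VAR(1) models with a self-loop at every vertex: outside a null set of parameters, there are no other independences.

The distinctive feature of this rule is that conditioning never blocks. There is a simple reason to expect this for any summary graph. Without instantaneous effects, variables measured at the same time cannot mediate one another's influence, so they enter the relevant space-time paths only as colliders.

That reasoning overlooks stationarity, which uses each coefficient at every time step. Distinct paths then carry the same monomial and may cancel identically. The known completeness proof avoids such cancellation by building its witnesses from self-loops. But white-noise confounders and delay variables have no self-loops, so it matters how much of the conclusion survives without them.

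**Main results** We answer three questions about Gaussian snapshots.

1. *Blocking.* Can conditioning remove a dependence for every parameter value?

   Yes. It happens with five vertices and one conditioning variable, and also in aperiodic graphs of arbitrarily large girth. (Section 3.1)

2. *Mechanism.* What makes an independence hold for every parameter value?

   The snapshot splits into two independent blocks of linear combinations, and one splitting works for all noise variances. This condition is necessary and sufficient on every graph. (Section 3.2)

3. *Completeness.* How many self-loops rule out blocking?

   One upstream of each conditioned vertex on a cycle is enough. This extends the theorem of Drazkowski (2026) to much sparser autoregression and to all lag orders. The self-loop cannot be replaced by a longer cycle, or by two cycles of coprime lengths. (Section 4)

Section 2 fixes notation and reviews earlier work. The proofs are in Appendices A and B.

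## 2. Setting

**Summary graphs** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed multigraph in which each edge $e$ has an integer lag $\ell_e\ge1$. The graph has *order one* if all lags are one. A *self-loop* always means an edge $v\to v$ of lag one. An edge $v\to v$ of any lag counts as a directed cycle.

The lag of a directed walk is the sum of its edge lags. Each vertex is its own ancestor and descendant, and $\mathrm{De}(v)$ is the set of descendants of $v$. A *source component* is a strongly connected component that no edge enters from outside.

**Space-time graph** The space-time DAG has vertex set $\mathcal V\times\mathbb Z$. It has an edge $(u,t-\ell_e)\to(v,t)$ for each edge $e:u\to v$ and each $t$.

**Standing assumptions** Processes are stationary and Gaussian, with independent noise coordinates and no instantaneous effects. We assume neither self-loops nor order one.

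### 2.1. Separation rules

**Definition 1 (Equitrek separation)** *Distinct vertices $a,b$ are adjacent in the* equitrek graph *if some vertex has directed walks of equal lag to $a$ and to $b$. A set $K\subseteq\mathcal V\setminus\{i,j\}$* links *$i$ and $j$ if the equitrek graph has an $i$–$j$ path with all inner vertices in $K$. For disjoint $I,J,K$, we say that $K$* separates *$I$ and $J$ if it links no $i\in I$ with any $j\in J$.*

This is d-separation of the time-$t$ variables in the space-time DAG. Indeed, cutting a connecting walk at its colliders in $K\times\{t\}$ leaves pairs of directed paths of equal lag, and such pairs concatenate to a connecting walk.

Dropping the requirement of equal lags gives the *trek graph*. By Drazkowski (2026, Theorem 5), c-separation is the rule of Definition 1 with the trek graph in place of the equitrek graph.

### 2.2. Stationary Gaussian VAR

Consider
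$$X_v(t)=\sum_{e:u\to v}m_eX_u(t-\ell_e)+\varepsilon_v(t),$$
with independent $\varepsilon_v(t)\sim\mathcal N(0,d_v)$. The coefficient vector $m$ is *stable* if the companion matrix has spectral radius below one. Let $\Theta$ be the set of pairs $(m,d)$ with $m$ stable and $d>0$.

The monomial of a walk is the product of its edge coefficients. Let $W_{au}(n)$ be the sum of the monomials of the directed walks of lag $n$ from $u$ to $a$, with $W_{au}(0)=\delta_{au}$. The snapshot covariance is positive definite and equals
$$\Sigma=\sum_{u\in\mathcal V}d_u\Gamma^u,\qquad \Gamma^u_{ab}=\sum_{n\ge0}W_{au}(n)W_{bu}(n).\tag{1}$$
So for $a\ne b$, the entry $\Sigma_{ab}$ vanishes identically exactly when $a$ and $b$ are nonadjacent in the equitrek graph.

We write $\Sigma_B$ for a principal submatrix, $iK$ for $\{i\}\cup K$, and $A=K\cup\{i,j\}$. Omitted time arguments are all equal to $t$. Gaussian CI between sets reduces to CI between their elements, and
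$$X_i\perp\!\!\!\perp X_j\mid X_K\iff\det\Sigma_{iK,jK}=0\iff(\Sigma_A^{-1})_{ij}=0.$$

By the Lyapunov equation for the companion form, each $\Gamma^u_{ab}$ is a rational function of $m$ with no pole on the stable set. Equation (1) gives its Taylor series. Hence the minor above vanishes either on all of $\Theta$ or only on a null set, and the first case is an identity of formal power series.

**Definition 2 (Forced and hidden triples)** *A triple $(i,j,K)$ is* forced *if $X_i\perp\!\!\!\perp X_j\mid X_K$ on all of $\Theta$. It is* hidden *if it is forced although $K$ links $i$ and $j$. A hidden triple is* minimal *if there is no hidden triple $(i',j',K')$ with $K'\subsetneq K$ and $i',j'\in A\setminus K'$.*

Strong completeness of equitrek separation means that there are no hidden triples.

### 2.3. Related work

For finite DAGs with free parameters, generic Gaussian faithfulness is classical (Spirtes et al., 2000), and trek separation describes all vanishing minors (Sullivant et al., 2010). Boege et al. (2024) showed that some Gaussian DAG models with equality constraints on their parameters contain no faithful law. Theorem 3 shows that the equalities imposed by stationarity have this effect within a single slice. González-Pérez (2025) gives conditions for almost sure faithfulness of VARMA processes. We do not use that result, and by Theorem 3 no such statement can cover every Gaussian VAR(1) graph.

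The closest completeness theorems are those of Drazkowski (2026) and, for diffusions, Boege et al. (2025). Both assume a self-loop at every vertex. Recke et al. (2026) study VAR(1) snapshots without that assumption. We take the notion of an equitrek and the expansion (1) from them. They also obtain soundness of the resulting separation in the Gaussian case and raise the question of its necessity.

Our examples rest on the time reversibility of Gaussian autoregressions (see Weiss, 1975). The determinant identity in Lemma 6 is a standard tool for Gaussian CI (Matúš, 2005), and removing an off-diagonal block order by order is a standard device of perturbation theory (Kato, 1966).

## 3. Independences beyond graphical separation

Proofs for this section are in Appendix A.

### 3.1. Hidden triples

**Theorem 3 (Conditioning can block)** *The following hold among graphs of order one.*

1. *For each $r\ge1$, some graph has a minimal hidden triple with $|K|=r$. For $r=1$, five vertices suffice.*
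2. *For each $p\ge2$, there is a graph on $3p$ vertices with exactly two directed cycles, of lengths $p$ and $p+1$, that has a complete equitrek graph and a hidden triple with $|K|=2$.*

*In both cases, $X_i$ and $X_j$ are marginally dependent for almost all parameters.*

The graphs in part 2 have a single source component, and it is aperiodic. On these graphs, c-separation and space-time d-separation agree, and neither predicts any snapshot independence.

### 3.2. Splittings

**Theorem 4 (Characterization of forced triples)** *On any graph, $(i,j,K)$ is forced if and only if, for every stable $m$, there is a decomposition $\mathbb R^A=F_1\oplus F_2$ such that*

1. *$f_j=0$ for all $f\in F_1$, and $g_i=0$ for all $g\in F_2$;*
2. *$f^\top X_A$ and $g^\top X_A$ are independent for all $f\in F_1$, all $g\in F_2$ and **all** $d>0$.*

For a single $d$, regression provides such a decomposition. The content of the theorem is that one decomposition works for every noise source separately. Graphical separation is the case in which $F_1$ and $F_2$ can be taken to be coordinate subspaces for all $m$.

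We derive the theorem from a formal version. Let $R=\mathbb R[[m]]$ be the ring of formal power series in the edge coefficients, with maximal ideal $\mathfrak m$.

**Definition 5 (Splitting)** *A* splitting *of $A$ is a partition into two* sides *$A_1,A_2$, together with an $A\times A$ matrix $P$ over $R$, such that*

- *$P\equiv I\pmod{\mathfrak m}$, and both diagonal blocks of $P$ are identity matrices;*
- *$P\Gamma^u_AP^\top$ is block diagonal for every $u\in\mathcal V$.*

*A vertex $b\in A$ is* pure *if $Pe_b=e_b$.*

Thus $b$ is pure when $X_b$ is not used to correct any variable on the other side.

**Lemma 6 (Formal splitting)** *If $(i,j,K)$ is forced, then $A$ has a splitting with $i\in A_1$ and $j\in A_2$ in which $i$ and $j$ are pure.*

## 4. Completeness

**Definition 7 (Exposed vertex)** *A vertex is* exposed *if it lies on a directed cycle and none of its ancestors has a self-loop.*

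**Theorem 8 (Strong completeness with few self-loops)** *Let $\mathcal G$ be any graph, with any lags, and let $I,J,K$ be disjoint vertex sets.*

1. Soundness. *If $K$ separates $I$ and $J$, then $X_I\perp\!\!\!\perp X_J\mid X_K$ on all of $\Theta$.*
2. Minimal obstructions. *The conditioning set of every minimal hidden triple is nonempty and consists entirely of exposed vertices.*
3. Strong completeness. *If $K$ contains no exposed vertex and does not separate $I$ and $J$, then $X_I\perp\!\!\!\perp X_J\mid X_K$ holds only on a Lebesgue null subset of $\Theta$.*

**Corollary 9 (Generic faithfulness)**

1. *If no vertex is exposed, then for almost all parameters the snapshot CI statements are exactly the equitrek separations. This covers every acyclic graph with any set of self-loops added.*
2. *If every source component contains a self-loop, then for almost all parameters the snapshot CI statements are exactly the c-separations.*

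**Proof idea.** Take a minimal hidden triple and split it by Lemma 6. Minimality prevents any vertex of $K$ from being pure. Vertices on no cycle are always pure, so every vertex of $K$ lies on a cycle.

Now suppose that some vertex of $K$ has an ancestor $z$ with a self-loop. Restricting to a tree rooted at $z$ shows that $z\in K$ and that $z$ is alone on its side among its descendants. It also determines the leading terms of column $z$ of $P$. Comparing highest powers of the loop coefficient then shows that $z$ can be dropped from $K$, contrary to minimality. The details are in Appendix B.

### 4.1. Supporting results

We compute inverses over $\mathbb R(d)[[m]]$. This is possible because $\Sigma\equiv\operatorname{diag}(d)\pmod{\mathfrak m}$.

**Lemma 10 (Minimal triples)** *If $(i,j,K)$ is a minimal hidden triple, then $(\Sigma_A^{-1})_{ik}\ne0$ and $(\Sigma_A^{-1})_{jk}\ne0$ for every $k\in K$.*

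**Lemma 11 (Support of a splitting)** *In any splitting, $P_{ab}\neq0$ implies $a\in\mathrm{De}(b)$. Every vertex of $A$ that lies on no directed cycle is pure.*

For a vertex $z$ with a self-loop, let $\lambda$ be the loop coefficient. Fix a directed tree rooted at $z$ that spans $\mathrm{De}(z)$. Let $w_a$ and $l_a$ be the monomial and the lag of the tree path from $z$ to $a$. Call an edge *extra* if it is neither this self-loop nor a tree edge. Let $P^0$ be obtained from $P$ by setting all extra coefficients to zero.

**Lemma 12 (Splittings below a self-loop)** *Suppose $z$ has a self-loop and $\mathrm{De}(z)$ meets both sides of a splitting. Then $z$ belongs to $A$, is not pure, and is the only vertex of its side in $\mathrm{De}(z)$. For every other $a\in A\cap\mathrm{De}(z)$,*
$$P^0_{az}=-w_a\lambda^{l_a}.$$

**Lemma 13 (Removing the looped vertex)** *In the setting of Lemma 12, $(\Sigma_A^{-1})_{zj}=0$ for every pure vertex $j$ on the side of $z$.*

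### 4.2. Examples

**Example 1 (A two-cycle with a common input)** Take the order-one graph
$$k\rightleftarrows j,\qquad k\leftarrow u\to j,\qquad k\to h\to i.$$
Let $\lambda$ be the monomial of the cycle and $w$ that of $k\to h\to i$. Then
$$\Sigma_{kj}=\frac{d_u\,m_{u\to k}\,m_{u\to j}}{1-\lambda},\qquad \Sigma_{ik}=\lambda w\,\Sigma_{kk},\qquad \Sigma_{ij}=\lambda w\,\Sigma_{kj}.$$
Whenever all coefficients are nonzero, $X_i$ and $X_j$ are dependent, but independent given $X_k$. The snapshot looks as though $k$ acted on $i$ instantaneously.

**Example 2 (An aperiodic source)** Take the order-one graph
$$b\rightleftarrows v,\qquad b\to y\to j\to b,\qquad v\to h\to i.$$

*Blocked.* Give $v\to b$ the coefficient $\lambda$, give $j\to b$ the coefficient $\phi$, and scale the other coefficients to one. For all noise variances,
$$\mathbb E[X_i\mid X_b,X_v,X_j]=\phi X_b+\lambda X_v.$$
Hence $X_i\perp\!\!\!\perp X_j\mid X_b,X_v$, although the equitrek graph is complete.

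*Unblocked.* Add a self-loop at $y$, which does not appear in the query. The equitrek graph is unchanged, but no vertex is exposed any more. By Corollary 9, almost every snapshot now has no conditional independences.

## 5. Conclusions

Conditioning can block in a Gaussian snapshot, for all parameter values and without instantaneous effects. Every such independence comes from a linear splitting shared by all noise sources. One self-loop upstream of each conditioned cycle vertex excludes blocking, whereas aperiodicity does not. Since the arguments use only covariances, the results also describe vanishing partial correlations under any noise with finite positive variances.

When the conditioning set contains exposed vertices, Theorem 4 is an algebraic characterization and not a graphical one. We do not give a graphical list of all hidden triples. In both families of Theorem 3, all directed cycles share a vertex, and we do not know whether every minimal obstruction involves a component of that kind.

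## Appendix A. Proofs for Section 3

### A.1. Hidden triples

**Proof of Theorem 3, part 1.** Let $Z$ be a directed cycle of length $p=r+1$. Choose $j\in Z$ and put $K=Z\setminus\{j\}$. Add a vertex $u$ with an edge to each vertex of $Z$. Add a vertex $i$ and, for each $k\in K$, a path of length $p$ from $k$ to $i$ through new vertices. Let $w_k$ be the monomial of this path and $\lambda$ that of $Z$.

*The triple is forced.* The $p$th power of the coefficient matrix on $Z$ is $\lambda I$, and $X_u=\varepsilon_u$ is white noise. Hence $X_Z(t)-\lambda X_Z(t-p)$ is a combination of the $\varepsilon_Z(s)$ and $\varepsilon_u(s-1)$ with $t-p<s\le t$. These are independent of $X_Z(t-p)$, so
$$\operatorname{Cov}\big(X_Z(t-p),X_Z(t)\big)=\lambda\Sigma_Z.$$
Also, $X_i(t)$ equals $\sum_kw_kX_k(t-p)$ plus noise independent of the process $X_Z$. Therefore
$$X_i(t)-\lambda\sum_{k\in K}w_kX_k(t)\quad\text{is independent of }X_Z(t).\tag{2}$$
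Thus $(i,j,K)$ is forced.

*The triple is hidden.* There are walks of lag $p+1$ from $u$ to both $i$ and $j$. So $i$ and $j$ are adjacent in the equitrek graph, and $\Sigma_{ij}\not\equiv0$.

*The triple is minimal.* Let $K'\subsetneq K$. For distinct $a,c\in Z\setminus K'$, the series $\operatorname{Cov}(X_a,X_c\mid X_{K'})$ contains the term $d_um_{u\to a}m_{u\to c}$, because the correction from conditioning has degree at least four in $m$. So it is nonzero. It is also nonzero when $a=c$. By (2),
$$\operatorname{Cov}(X_i,X_c\mid X_{K'})=\lambda\sum_{k\in K\setminus K'}w_k\operatorname{Cov}(X_k,X_c\mid X_{K'}).$$
The $w_k$ involve disjoint sets of variables that occur nowhere else on the right. Hence this series is nonzero too. ∎

**Proof of Theorem 3, part 2.** Take directed cycles of lengths $p$ and $p+1$ that share exactly one vertex $b$. Let the short one begin $b\to v$ and the long one begin $b\to y\to j$. Attach a path of length $p$ from $v$ to a new vertex $i$, through new vertices, and put $K=\{b,v\}$.

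There are $3p$ vertices. The vertex $b$ has closed walks of all sufficiently large lengths and is an ancestor of every vertex. So the equitrek graph is complete, and it remains to show that $(i,j,K)$ is forced.

It suffices to treat nonzero coefficients. The edges not entering $b$ form a spanning tree, so we may rescale the variables to make their coefficients one. Let $\lambda$ and $\phi$ be the coefficients of the edges entering $b$ on the short and the long cycle. Then
$$X_b(t)=\lambda X_b(t-p)+\phi X_b(t-p-1)+\eta(t),$$
where $\eta(t)$ combines noise terms that first reach $b$ at time $t$. The autocovariance $\gamma$ of $X_b$ therefore satisfies $\gamma(h)=\lambda\gamma(h-p)+\phi\gamma(h-p-1)$ for $h\ge1$. Since $\gamma$ is even, the backward residual
$$Y_0=X_b(t-p-1)-\lambda X_b(t-1)-\phi X_b(t)$$
is uncorrelated with $X_b(s)$ for all $s\ge t-p$. Put
$$Y=X_v(t-p)-\lambda X_v(t)-\phi X_b(t)=Y_0+\varepsilon_v(t-p)-\lambda\varepsilon_v(t),$$
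and note that
$$X_v(t)=X_b(t-1)+\varepsilon_v(t),\qquad X_j(t)=X_b(t-2)+\varepsilon_y(t-1)+\varepsilon_j(t).$$

The terms $\varepsilon_v(t)$, $\varepsilon_y(t-1)$ and $\varepsilon_j(t)$ first reach $b$ at time $t+p-1>t$. The term $\varepsilon_v(t-p)$ first reaches $b$ at time $t-1$, with coefficient $\lambda$, and next at time $t+p-1$. Consequently
$$\operatorname{Cov}(Y,X_b(t))=0,\qquad\operatorname{Cov}(Y,X_j(t))=0,\qquad\operatorname{Cov}(Y,X_v(t))=\lambda d_v-\lambda d_v=0.$$
Finally, $X_i(t)$ equals $X_v(t-p)$ plus noise that never reaches either cycle. So $X_i-\lambda X_v-\phi X_b$ is independent of $(X_b,X_v,X_j)$, and the triple is forced. ∎

### A.2. Splittings

**Proof of Lemma 6.** Introduce indeterminates $s_i,s_j$ and set
$$S=\Sigma_A+s_ie_ie_i^\top+s_je_je_j^\top.$$
The added terms do not affect the submatrix with rows $iK$ and columns $jK$, so $\det S_{iK,jK}=0$.

Change variables from $(d,s_i,s_j)$ to
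$$x_k=d_k\ \ (k\in K),\qquad x_i=d_i+s_i,\qquad x_j=d_j+s_j,\qquad y=(d_u)_{u\notin K}.$$
The entries of $S$ are linear forms in $(x,y)$ over $R$, and $S\equiv\operatorname{diag}(x)\pmod{\mathfrak m}$.

*Step 1: the determinant factors.* The Desnanot–Jacobi identity gives
$$\det S\,\det S_K=\det S_{iK}\det S_{jK}-(\det S_{iK,jK})^2=\det S_{iK}\det S_{jK}.$$
The ring $R[x,y]$ has unique factorization. Since $\det S\equiv\prod_{a\in A}x_a$, each irreducible factor of $\det S$ reduces modulo $\mathfrak m$ to a nonzero constant times a product of some of the $x_a$.

Let $f_1$ be the irreducible factor whose reduction contains $x_i$. It cannot divide $\det S_{jK}$, whose reduction lacks $x_i$. So it divides $\det S_{iK}$, and its reduction lacks $x_j$. After scaling by a constant, we obtain a partition with $i\in A_1$ and $j\in A_2$ such that
$$\det S=f_1f_2,\qquad f_r\equiv\prod_{a\in A_r}x_a\pmod{\mathfrak m}\quad(r=1,2).\tag{3}$$

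*Step 2: the leading off-diagonal terms.* Suppose $P\equiv I\pmod{\mathfrak m}$ is a matrix over $R$ such that the off-diagonal block $T_{12}$ of $T=PSP^\top$ vanishes modulo $\mathfrak m^n$. For $n=1$ we may take $P=I$. For $a\in A_1$ and $c\in A_2$, let $L_{ac}$ be the part of $T_{ac}$ of degree $n$ in $m$.

Work in $\mathbb R[x^{\pm1},y][[m]]$. Call a monomial *mixed* if it has a negative exponent in some $x_a$ with $a\in A_1$ and also in some $x_c$ with $c\in A_2$. By (3) and the Schur complement formula,
$$\det\big(I-T_{11}^{-1}T_{12}T_{22}^{-1}T_{21}\big)=(\det P)^2\cdot\frac{f_1}{\det T_{11}}\cdot\frac{f_2}{\det T_{22}}.$$
Each of the three factors on the right is $1$ modulo $\mathfrak m$, so it has a formal logarithm. The first does not involve $x$. The second has negative exponents only in variables from $A_1$, and the third only in variables from $A_2$. Hence the logarithm of the left side contains no mixed monomial.

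The part of that logarithm of degree $2n$ in $m$ is
$$-\sum_{a\in A_1,\ c\in A_2}\frac{L_{ac}^2}{x_ax_c}.$$
Monomials with negative exponents in both $x_a$ and $x_c$ arise only from the $(a,c)$ summand. Their sum is $-(L_{ac}|_{x_a=x_c=0})^2/(x_ax_c)$, which must therefore vanish. Since $L_{ac}$ is linear in $(x,y)$,
$$L_{ac}=\alpha_{ac}x_a+\beta_{ac}x_c,$$
where $\alpha_{ac}$ and $\beta_{ac}$ are homogeneous polynomials of degree $n$ in $m$.

*Step 3: elimination.* Let $N$ have zero diagonal blocks, with $N_{ac}=-\beta_{ac}$ and $N_{ca}=-\alpha_{ac}$. Then
$$\big((I+N)T(I+N)^\top\big)_{ac}\equiv L_{ac}+N_{ac}x_c+x_aN_{ca}=0\pmod{\mathfrak m^{n+1}}.$$
Replace $P$ by $(I+N)P$ and repeat with $n+1$. The $n$th correction lies in $\mathfrak m^n$, so the matrices converge in $R$. The limit $P$ makes $PSP^\top$ block diagonal.

*Step 4: normalization.* Multiply $P$ on the left by $\operatorname{diag}(P_{11}^{-1},P_{22}^{-1})$, so that its diagonal blocks become identities. Return to the variables $(d,s_i,s_j)$. Taking the coefficient of $d_u$ shows that $P\Gamma^u_AP^\top$ is block diagonal. For $c\in A_2$, the coefficient of $s_i$ in $(PSP^\top)_{ic}$ is $P_{ii}P_{ci}=P_{ci}$, so $P_{ci}=0$. Thus $i$ is pure, and likewise $j$. ∎

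**Proof of Theorem 4.** Suppose the decompositions exist, and choose bases of $F_1$ and $F_2$. The resulting two blocks of linear combinations are jointly Gaussian and uncorrelated, hence independent. So the density of $X_A$ is the product of a function free of $x_j$ and a function free of $x_i$. This is the required CI.

Conversely, let the triple be forced, take $P$ from Lemma 6, and put $\Gamma=\sum_u\Gamma^u_A$. For any sequence $u_1,\dots,u_r$, possibly empty,
$$\Gamma^{-1}\Gamma_A^{u_1}\Gamma^{-1}\cdots\Gamma_A^{u_r}\Gamma^{-1}=P^\top\Delta P$$
with $\Delta$ block diagonal. Since $i$ and $j$ are pure and on different sides, the $(j,i)$ entry of this matrix is the zero series. That entry is a rational function of $m$, so it vanishes at every stable $m$.

Fix a stable $m$. Let $F_1$ be the smallest subspace that contains $\Gamma^{-1}e_i$ and is invariant under all $\Gamma^{-1}\Gamma_A^u$. We have just shown that $f_j=0$ on $F_1$. Let $F_2$ be the orthogonal complement of $F_1$ for the positive definite form $\Gamma$. For $f\in F_1$ and $g\in F_2$,
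$$g_i=g^\top\Gamma(\Gamma^{-1}e_i)=0,\qquad g^\top\Gamma_A^uf=g^\top\Gamma(\Gamma^{-1}\Gamma_A^uf)=0.$$
By (1), $g^\top\Sigma_Af=0$ for every $d$. ∎

## Appendix B. Proofs for Section 4

Throughout, $P_a$ denotes row $a$ of $P$.

### B.1. Minimal triples and pure vertices

**Proof of Lemma 10.** Suppose $(\Sigma_A^{-1})_{ik}=0$, and put $K'=K\setminus\{k\}$. Since also $(\Sigma_A^{-1})_{ij}=0$, we have $X_i\perp\!\!\!\perp(X_j,X_k)\mid X_{K'}$. So both $(i,j,K')$ and $(i,k,K')$ are forced.

Take a path by which $K$ links $i$ and $j$. If it avoids $k$, then $K'$ links $i$ and $j$. Otherwise its initial segment shows that $K'$ links $i$ and $k$. Either case contradicts minimality. The argument for $j$ is symmetric. ∎

**Proof of Lemma 11.** Let $U=\mathrm{De}(b)$ and $a\in A\setminus U$, say $a\in A_1$. Put $U_2=U\cap A_2$ and $H=\sum_{u\in U}\Gamma^u_A$. The matrix $H$ is supported on $U\times U$. Within $U$, the row $P_a$ is supported on $U_2$. So for each $c\in U_2$,
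$$0=P_aHP_c^\top=\sum_{x\in U_2}P_{ax}(HP^\top)_{xc}.$$
The $U_2\times U_2$ submatrix of $HP^\top$ is the identity modulo $\mathfrak m$, so it is invertible. Hence $P_a$ vanishes on $U$, and in particular $P_{ab}=0$.

Now let $b$ lie on no cycle. By the first part, $P_{bx}=0$ for every $x\in A\cap\mathrm{De}(b)$ other than $b$. Since $\Gamma^b$ is supported on $\mathrm{De}(b)\times\mathrm{De}(b)$, the vector $P_b\Gamma^b_A$ is row $b$ of $\Gamma^b_A$. That row is $e_b^\top$, because $W_{bb}(n)=0$ for $n\ge1$. For $c$ on the other side we get $0=P_b\Gamma_A^bP_c^\top=P_{cb}$. ∎

### B.2. Self-loops

**Proof of Lemma 12.** The matrix $P^0$, with the same sides, is a splitting for the graph with all extra edges deleted. In that graph only $z$ lies on a cycle. By Lemma 11, every vertex of $A\setminus\{z\}$ is pure for $P^0$. In the same graph, for $a,c\in\mathrm{De}(z)$,
$$\Gamma^z_{ac}=\sum_{n\ge\max(l_a,l_c)}w_a\lambda^{n-l_a}\,w_c\lambda^{n-l_c}=\frac{w_aw_c\,\lambda^{|l_a-l_c|}}{1-\lambda^2}\ne0.$$
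Since $\mathrm{De}(z)$ meets both sides, $P^0\ne I$. So $z\in A$, and $z$ is not pure for $P^0$, hence not for $P$.

Say $z\in A_2$. For $a\in A_1\cap\mathrm{De}(z)$ and $c\in A_2\cap\mathrm{De}(z)$, the splitting condition reads
$$\Gamma^z_{ac}+P^0_{az}\Gamma^z_{zc}=0.$$
Taking $c=z$ gives $P^0_{az}=-w_a\lambda^{l_a}$. Any $c\ne z$ would then give $\lambda^{|l_a-l_c|}=\lambda^{l_a+l_c}$, which is impossible because $l_a,l_c\ge1$. ∎

**Proof of Lemma 13.** Say $z,j\in A_2$. Put $U=\mathrm{De}(z)$ and $B=A\setminus U$. By Lemma 12, $A_2\cap U=\{z\}$ and $j\ne z$, so $j\in B$. Let $q=\Sigma_B^{-1}e_j$, extended by zero to $A$, and put $\beta=\Sigma_Aq$. Then $\beta$ agrees with $e_j$ on $B$.

*Step 1: a linear relation.* By Lemma 11, the rows of $P$ indexed by $B$ vanish on $U$. So the submatrix $Q=P_{B,B}$ makes $Q\Sigma_BQ^\top$ block diagonal. Since $j$ is pure,
$$q=Q^\top(Q\Sigma_BQ^\top)^{-1}e_j$$
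is a linear combination of the vectors $P_c^\top$ with $c\in B\cap A_2$. Hence $P_a\beta=0$ for all $a\in A_1$. Using $P_{aj}=0$, we obtain
$$\beta_a=-P_{az}\beta_z\qquad(a\in A_1\cap U).\tag{4}$$
If $\beta_z=0$, then (4) gives $\beta=e_j$. In that case $q=\Sigma_A^{-1}e_j$, and $q_z=0$ is the claim. We therefore assume $\beta_z\ne0$ and derive a contradiction.

*Step 2: a walk expansion.* Let $x\in A\cap U$, and expand $\beta_x=\sum_{y\in B}\Sigma_{xy}q_y$ by (1). Each pair of walks in this expansion starts outside $U$, and the walk to $y$ stays outside $U$. The walk to $x$ enters $U$ once and never leaves. Cutting it at its entry vertex gives
$$\beta_x=\sum_{v\in U}\sum_{n\ge0}W_{xv}(n)\,c_{v,n},\tag{5}$$
where the series $c_{v,n}$ do not depend on $x$.

The factor $W_{xv}(n)$ involves only edges with tail in $U$. The factor $c_{v,n}$ involves only edges with tail outside $U$. Each monomial of $c_{v,n}$ is divisible by the monomial of a walk of lag greater than $n$, namely the walk to $y$. So any given monomial occurs in only finitely many $c_{v,n}$.

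If the endpoint of a walk is known, its monomial $\mu$ determines its lag $n$ and its starting vertex $v$. The lag is the sum of the edge lags, and the start is found by comparing in-degrees with out-degrees. Therefore, for a monomial $\nu$ in the edges with tail outside $U$,
$$[\mu\nu]\,\beta_x=\#\{\text{walks to }x\text{ with monomial }\mu\}\cdot[\nu]\,c_{v,n},\tag{6}$$
where brackets denote coefficients.

*Step 3: the highest power of $\lambda$.* Grade all series by total degree in the extra edges. Let $\beta_z^{(h)}$ be the lowest nonzero part of $\beta_z$, of degree $h$. It is a polynomial in $m$. Indeed, every edge with tail outside $U$ is extra, so only finitely many $\nu$ occur. Each $\nu$ occurs for finitely many $n$, and there are finitely many walks of each lag.

Fix $a\in A_1\cap U$ and write $l=l_a\ge1$. By (4) and Lemma 12,
$$\beta_a^{(h)}=w_a\lambda^{l}\,\beta_z^{(h)}.\tag{7}$$
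Choose a monomial $\mu\nu$ of $\beta_z^{(h)}$ with the largest exponent of $\lambda$. By (5), $\mu$ is the monomial of a walk from some $v\in U$ to $z$, of some lag $n$.

By (7), the monomial $w_a\lambda^l\mu\nu$ occurs in $\beta_a$. Now $w_a\lambda^l\mu$ is the monomial of a walk from $v$ to $a$ of lag $n+2l$: follow the walk to $z$, take the loop $l$ times, and then follow the tree. So (6) gives $[\nu]c_{v,n+2l}\ne0$.

But $\lambda^{2l}\mu$ is the monomial of a walk from $v$ to $z$, also of lag $n+2l$. By (6) again, $\lambda^{2l}\mu\nu$ occurs in $\beta_z^{(h)}$. This contradicts the choice of $\mu\nu$. ∎

### B.3. Main theorem and corollary

**Proof of Theorem 8.**

*Part 1.* By (1), $\Sigma_{I\cup J\cup K}$ is block diagonal along the components of the equitrek graph induced on $I\cup J\cup K$. If a component met both $I$ and $J$, a shortest $I$–$J$ path in it would have all inner vertices in $K$. So no component meets both, and the CI follows.

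*Part 2.* Let $(i,j,K)$ be a minimal hidden triple. If $K$ were empty, $i$ and $j$ would be adjacent in the equitrek graph, and $\Sigma_{ij}\not\equiv0$. So $K\ne\varnothing$.

Take the splitting from Lemma 6 and let $k\in K$. We have
$$\Sigma_A^{-1}=P^\top(P\Sigma_AP^\top)^{-1}P,$$
and the middle factor is block diagonal. If $k$ were pure, the entry of $\Sigma_A^{-1}$ between $k$ and whichever of $i,j$ lies on the other side would vanish. This contradicts Lemma 10, so $k$ is not pure. By Lemma 11, $k$ lies on a directed cycle and $\mathrm{De}(k)$ meets both sides.

Suppose $k$ has an ancestor $z$ with a self-loop. Then $\mathrm{De}(z)$ also meets both sides. By Lemma 12, $z$ is a vertex of $A$ that is not pure, so $z\in K$. One of the pure vertices $i,j$ lies on the side of $z$. By Lemma 13, the entry of $\Sigma_A^{-1}$ between that vertex and $z$ vanishes, again contradicting Lemma 10. Hence $k$ is exposed.

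*Part 3.* Choose $i\in I$ and $j\in J$ that are linked by $K$. If the CI held on a set of positive measure, $(i,j,K)$ would be hidden. Among the hidden triples $(i',j',K')$ with $K'\subseteq K$ and $i',j'\in A\setminus K'$, take one with $|K'|$ least. It is minimal. By part 2, $K'$ contains an exposed vertex, contrary to the hypothesis on $K$. ∎

**Proof of Corollary 9.** There are finitely many triples of vertex sets, so part 1 follows from Theorem 8 by a finite union of null sets.

For part 2, every vertex descends from a source component and therefore has an ancestor with a self-loop. So no vertex is exposed. Moreover, any two vertices with a common ancestor have a common ancestor with a self-loop. Repeating that loop equalizes the lags of walks to the two vertices. The equitrek graph thus equals the trek graph, and equitrek separation is c-separation by Drazkowski (2026, Theorem 5). Part 1 now gives the claim. ∎
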